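# Convergence analyses on weight noise injection with weight decay for MLPs: counterexamples and short corrected proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sum, Leung and Ho studied two on-line algorithms for a multilayer perceptron (MLP), which combine weight decay with multiplicative weight noise (MWN-WD) or additive weight noise (AWN-WD). Let $\alpha$ be the decay constant, $S_b$ the noise variance and $\mu_t$ the step size. Their main theorem asserts that the weights converge with probability one if $0<\alpha\mu_t<1$ and, for MWN-WD, $S_b<1$. **This statement is false, so it cannot be proved at full strength.** We show that for $S_b>0$ and a constant step size, both algorithms converge with probability zero on every data set with a nonzero target. MWN-WD can fail to converge even with steps proportional to $1/t$. We also give short proofs of corrected statements. If $\sum\mu_t=\infty$ and $\sum\mu_t^2<\infty$, the weights are bounded for all $\alpha>0$ and all $S_b$. They converge if $\alpha$ is large, or if $S_b$ is small and the noise-free objective has only nondegenerate stationary points. AWN-WD converges with no condition on the data, $\alpha>0$ or $S_b$ if $\mu_t$ is nonincreasing and $\sum\mu_t^{3/2}<\infty$.

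## I. INTRODUCTION

Murray and Edwards [2] injected weight noise into back-propagation to make MLPs tolerant to faults. An [3] and Ho, Leung and Sum [4] studied the objective functions of such algorithms. Sum, Leung and Ho [1] then claimed that, with weight decay, the weights converge with probability one for essentially any step sizes (their Theorems 1 and 2).

Their argument breaks at [1, (51)–(53)]. A bound of the form
$$E[\beta(t+1)\mid w(t)]\le(1-\alpha\mu_t)\beta(t)$$
is taken to make $\beta(t)$ a supermartingale. This inference needs $\beta(t)\ge0$, whereas their $\beta(t)$ can be negative. For example, the process $\beta(t+1)=\beta(t)/2\pm1$, with independent fair signs, satisfies such a bound and does not converge.

For stochastic gradient methods in general, convergence of the gradient to zero is classical [5]. Convergence to a single point is harder. For analytic objectives and steps $t^{-\gamma}$, Tadić [6] proved it for $3/4<\gamma\le1$, and Dereich and Kassing [7] for $2/3<\gamma\le1$. Both results hold on the event that the iterates stay bounded. Qiu et al. [8], [9] reach the same range of $\gamma$ by an analysis over time windows. These theorems do not apply to MWN-WD, whose mean update need not be a gradient.

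This paper makes three contributions.

1) It proves boundedness for both algorithms, and convergence of MWN-WD under added hypotheses (Lemma 3 and Theorem 1).

2) It proves convergence of AWN-WD (Theorem 2). For polynomial steps, this conclusion also follows from Lemma 3 and [7]. The proof here does not use [6]–[9]. It rests on one almost-supermartingale and needs no time windows or stopping times.

3) It disproves the statements of [1], and shows that the classical step size conditions alone do not repair the one for MWN-WD (Theorems 3 and 4).

Sections II and III set out the model and the algorithms. Sections IV and V contain the convergence proofs, and Section VI the counterexamples. Section VII discusses consequences and what remains unproved. No result of [1] is used.

## II. BACKGROUND

### A. Network Model

The data are $(x_k,y_k)\in\mathbb R^n\times\mathbb R$ for $1\le k\le N$, and $Y=\max_k|y_k|$. With $\sigma(s)=1/(1+e^{-s})$, the network is
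$$f(x,w)=d^Tz,\qquad z_i=\sigma(a_i^Tx+c_i),\quad 1\le i\le m.$$
We write $w=(d,u)$, where $u$ collects all the $a_i$ and $c_i$. The components of $g=\nabla_wf$ along $d_i$, $a_i$ and $c_i$ are
$$z_i,\qquad d_iz_i(1-z_i)x,\qquad d_iz_i(1-z_i).\tag{1}$$
Weight decay training without noise has the objective
$$V_0(w)=\frac1{2N}\sum_k(y_k-f(x_k,w))^2+\frac\alpha2|w|^2,$$
where $|\cdot|$ is the Euclidean norm.

### B. Two Classical Results

Beyond textbook facts, we use two results, both only in Section V.

*Robbins–Siegmund theorem* [10]. Let $X_t\ge0$ be integrable and adapted to a filtration $(\mathcal F_t)$, and let $D_t=E[X_{t+1}\mid\mathcal F_t]-X_t$. If $\sum D_t^+<\infty$ almost surely, then $\sum D_t^-<\infty$ almost surely.

*Łojasiewicz inequality* [11]. If $V$ is real analytic near $w^*$, there are $\theta\in(1/2,1)$ and $C$ such that $|V(w)-V(w^*)|^\theta\le C|\nabla V(w)|$ near $w^*$.

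## III. WEIGHT NOISE INJECTION WITH WEIGHT DECAY

Let $\omega=(k,b)$, where $k$ is uniform on $\{1,\dots,N\}$ and $b\sim\mathcal N(0,S_bI)$ is independent of $k$. With $\otimes$ the entrywise product, the perturbed weights are
$$\tilde w=w+b\otimes w\quad\text{(MWN-WD)},\qquad \tilde w=w+b\quad\text{(AWN-WD)}.$$
Given independent copies $\omega_t$ of $\omega$, both algorithms read
$$w(t+1)=w(t)+\mu_tH(w(t),\omega_t),$$
$$H(w,\omega)=(y_k-f(x_k,\tilde w))\,g(x_k,\tilde w)-\alpha w.$$
Throughout, $\alpha>0$, the vector $w(0)$ and the steps are deterministic, and $0<\alpha\mu_t<1$. We write $E_t$ for expectation given $\omega_0,\dots,\omega_{t-1}$. The constant $C$ may change from line to line.

The exact mean update is $h(w)=EH(w,\omega)$. Thus
$$w(t)=w(0)+\sum_{s<t}\mu_sh(w(s))+M(t),\tag{2}$$
where $M(t)=\sum_{s<t}\mu_s\{H(w(s),\omega_s)-h(w(s))\}$ is a martingale.

Call a smooth function *tempered* if it and each of its derivatives grow at most polynomially. The function $H$ and its $w$-derivatives are bounded by polynomials in $|w|$ and $|b|$, so $h$ is tempered. By dominated convergence, $h\to-\nabla V_0$ in $C^1$ on compact sets as $S_b\to0$.

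Let $\|\cdot\|_q$ be the $L^q$ norm, and let subscripts $d,u$ denote blocks of coordinates. Since $0<z_i<1$, (1) gives, for fixed $w$,
$$\|H_d\|_q\le C(1+|d|),\qquad \|H_u+\alpha u\|_q\le\kappa_q(1+|d|^2).\tag{3}$$
Here $\kappa_q$ is independent of $\alpha$ and uniform for bounded $S_b$. Also, $\tilde d$ has mean $d$ and is independent of $k$ and of the perturbed hidden output $\tilde z$. Hence
$$d^Th_d=E[(y_k-d^T\tilde z)\,d^T\tilde z]-\alpha|d|^2\le Y^2/4-\alpha|d|^2.\tag{4}$$

## IV. CONVERGENCE OF MWN-WD ALGORITHM

Everything in this section holds for both algorithms. The main step size condition is
$$\sum_t\mu_t=\infty,\qquad\sum_t\mu_t^2<\infty.\tag{5}$$
We first bound the moments of the weights, so that no localization is needed later. Lemmas 2 and 4 are versions of standard arguments; compare [5], [7].

### A. Boundedness of $w(t)$

**Lemma 1:** If $\mu_t\to0$, then $\sup_tE|w(t)|^q<\infty$ for every $q\ge1$.

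**Proof:** By (3), all moments are finite at each fixed time. Let $q\ge2$ be even and write $d=d(t)$. Expanding $|d+\mu_tH_d|^q$ and using (3) and (4), we get for large $t$
$$\begin{aligned}E_t|d(t+1)|^q&\le|d|^q+q\mu_t|d|^{q-2}(Y^2/4-\alpha|d|^2)+C\mu_t^2(1+|d|^q)\\&\le(1-\alpha\mu_t)|d|^q+C\mu_t.\end{aligned}$$
By induction, every moment of $d(t)$ is bounded. Then (3) and Minkowski's inequality give $\|u(t+1)\|_q\le(1-\alpha\mu_t)\|u(t)\|_q+C\mu_t$, and the same induction applies. Q.E.D.

**Lemma 2:** Let $\sum\mu_t^2<\infty$ and let $U$ be tempered. Then
$$U(w(t+1))=U(w(t))+\mu_t(\nabla U^Th)(w(t))+e_t,$$
where $\sum e_t$ converges with probability one. In particular, $M(t)$ converges with probability one.

**Proof:** By Taylor's formula,
$$U(w(t+1))-U(w(t))=\mu_t\nabla U(w(t))^TH(w(t),\omega_t)+\mu_t^2R_t,\tag{6}$$
where $|R_t|$ is bounded by a fixed polynomial in $|w(t)|$ and $|b(t)|$. So $e_t=\mu_t\nabla U^T(H-h)+\mu_t^2R_t$. By Lemma 1, the first terms are the increments of an $L^2$-bounded martingale, and $E\sum\mu_t^2|R_t|<\infty$. For the last claim, take $U$ to be a coordinate. Q.E.D.

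**Lemma 3:** Under (5), with probability one,
$$\limsup|d(t)|^2\le\frac{Y^2}{4\alpha},\qquad\limsup|u(t)|\le\frac{\kappa_1}\alpha\Big(1+\frac{Y^2}{4\alpha}\Big).$$

**Proof:** Suppose real numbers satisfy
$$X_{t+1}\le X_t+\gamma\mu_t(A+o(1)-X_t)+e_t,$$
with $\gamma>0$ and $\sum e_t$ convergent. Then $\limsup X_t\le A$. Indeed, adding the vanishing tail $\sum_{s\ge t}e_s$ to $X_t$ removes $e_t$ from the inequality. After that, for any $\epsilon>0$, each late step multiplies $(X_t-A-\epsilon)^+$ by at most $1-\gamma\mu_t$.

Apply this fact, through Lemma 2, first to $|d|^2$ and then to $|u|^2$. The required bounds follow from (4) and (3):
$$2d^Th_d\le2\alpha\Big(\frac{Y^2}{4\alpha}-|d|^2\Big),\qquad2u^Th_u\le\alpha\Big(\frac{\kappa_1^2(1+|d|^2)^2}{\alpha^2}-|u|^2\Big).$$
Q.E.D.

Thus $w(t)$ eventually stays in a deterministic closed ball $B$ centered at $0$. One ball serves for all $\alpha$ bounded away from zero and all $S_b$ in a bounded set.

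### B. Existence of $\lim_{t\to\infty}w(t)$

**Lemma 4:** Assume (5), and suppose a tempered $U$ satisfies
$$|h+\nabla U|\le\tfrac12|h|\quad\text{on }B.\tag{7}$$
Then, with probability one, $U(w(t))$ converges and $h(w(t))\to0$. If $h$ has finitely many zeros in $B$, then $w(t)$ converges to one of them.

**Proof:** On $B$, the function $U$ is bounded and $\nabla U^Th\le-|h|^2/2$. So Lemma 2 shows that $U(w(t))$ converges and that $\sum\mu_t|h(w(t))|^2<\infty$.

Next apply Lemma 2 to $|h|^2$. Since $|(\nabla|h|^2)^Th|\le C|h|^2$ on $B$, the sequence $|h(w(t))|^2$ converges. Its limit is zero because $\sum\mu_t=\infty$.

Hence $w(t)$ approaches the zero set of $h$ in $B$. Its increments tend to zero by (2), so it converges if that set is finite. Q.E.D.

**Theorem 1:** Fix the data and the network size, and assume (5). In each of the following cases, $w(t)$ converges with probability one to a zero of $h$.

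(a) $S_b$ is arbitrary and $\alpha\ge\alpha_0(S_b)$.

(b) $\alpha>0$ is arbitrary, $\nabla^2V_0$ is invertible at every stationary point of $V_0$, and $S_b<S_0(\alpha)$.

The thresholds $\alpha_0<\infty$ and $S_0>0$ do not depend on $w(0)$ or on the steps.

**Proof:** We check the hypotheses of Lemma 4.

(a) Choose $B$ to serve for all $\alpha\ge1$. The map $F(w)=h(w)+\alpha w$ does not depend on $\alpha$. Let $L$ be its Lipschitz constant on $B$. For large $\alpha\ge3L$, the map $F/\alpha$ is a contraction of $B$ into itself, so $h$ has exactly one zero $w^*$ in $B$. With $U=\alpha|w-w^*|^2/2$,
$$|h+\nabla U|=|F(w)-F(w^*)|\le L|w-w^*|,\qquad|h|\ge(\alpha-L)|w-w^*|.$$
This gives (7).

(b) Choose $B$ to serve for all $S_b\le1$. The stationary points of $V_0$ are isolated. Enlarge $B$ so that it contains a minimizer of $V_0$ and has no stationary point on its boundary. Let $v_1,\dots,v_J$ be the stationary points in $B$.

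Recall that $h\to-\nabla V_0$ in $C^1(B)$ as $S_b\to0$. By the inverse function theorem, for small $S_b$ the field $h$ has zeros $v_j'\to v_j$ and is uniformly bi-Lipschitz on a fixed small ball around each $v_j$. On the rest of $B$ it is bounded away from zero. So, with $\gamma>0$ independent of $S_b$,
$$|h(w)|\ge\gamma\min_j|w-v_j'|\quad\text{on }B.$$
Fix smooth functions $\chi_j$ with disjoint compact supports and $\chi_j=1$ near $v_j$. Set
$$U(w)=V_0(w)-\sum_j\chi_j(w)\,\nabla V_0(v_j')^Tw.$$
Then $h+\nabla U$ vanishes at each $v_j'$. It also tends to zero in $C^1(B)$, because $\nabla V_0(v_j')\to0$. Hence $|h+\nabla U|\le o(1)\min_j|w-v_j'|$ on $B$, which gives (7) for small $S_b$. Q.E.D.

## V. CONVERGENCE OF AWN-WD ALGORITHM

For additive noise, $h=-\nabla V$ exactly, where (compare [3], [4])
$$V(w)=\frac1{2N}\sum_kE(y_k-f(x_k,w+b))^2+\frac\alpha2|w|^2.$$
Under (5), Lemma 4 with $U=V$ shows that $V(w(t))$ converges and $\nabla V(w(t))\to0$ with probability one. It remains to handle stationary points that are not isolated.

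The classical device for deterministic descent is to follow $(V-v)^{1-\theta}$, where $v$ is the limiting value [11], [12]. Tadić [6] also uses a singular Lyapunov function. We smooth the singularity at a scale tied to the step size, which allows $V-v$ to change sign.

**Theorem 2:** Let $\alpha>0$ and $S_b\ge0$. Let $\mu_t$ be nonincreasing, with $\sum\mu_t=\infty$ and $\sum\mu_t^{3/2}<\infty$. Then the AWN-WD weights converge with probability one to a stationary point of $V$.

**Proof:** Condition (5) holds. Put $G_t=|\nabla V(w(t))|$, so that $G_t\to0$. By (2) and Lemma 2, it suffices to prove $\sum\mu_tG_t<\infty$.

The function $V$ is real analytic. This is clear if $S_b=0$. If $S_b>0$, its first term is the Gaussian convolution of a function of polynomial growth, and so extends to an entire function.

Cover the stationary points in $B$ by finitely many open Łojasiewicz neighborhoods, and let $\theta$ be the largest of their exponents. Eventually $w(t)$ lies in their union. If one of them is visited infinitely often, its inequality forces $\lim V(w(t))$ to equal the value of $V$ at its center. So, with probability one, for one of finitely many deterministic values $v\ge0$,
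$$|V(w(t))-v|^\theta\le CG_t\quad\text{for all large }t.\tag{8}$$

Fix one such $v$, and define
$$s_t=V(w(t))-v,\qquad\epsilon_t=\mu_t^{1/(2\theta)},\qquad\phi_t(s)=\int_0^s\frac{dr}{(|r|+\epsilon_t)^\theta}.$$
Then $0<\phi_t'\le\mu_t^{-1/2}$ and $\mu_t/\epsilon_t\to0$. Since $|\rho^\theta-1|\le|\rho-1|$ for $\rho>0$, we have $|\phi_t'(r)/\phi_t'(s)-1|\le|r-s|/\epsilon_t$. Integration gives
$$\phi_t(s+\Delta)-\phi_t(s)\le\phi_t'(s)\,(\Delta+\Delta^2/\epsilon_t).\tag{9}$$
Integrating $\phi_{t+1}'-\phi_t'\ge0$ over $(0,\infty)$ gives
$$\sup_s|\phi_{t+1}(s)-\phi_t(s)|\le\eta_t:=\frac{\epsilon_t^{1-\theta}-\epsilon_{t+1}^{1-\theta}}{1-\theta},\qquad\sum\eta_t<\infty.\tag{10}$$

Let $\Delta=s_{t+1}-s_t$. When $w(t)\in B$, (6) yields
$$E_t\Delta\le-\mu_tG_t^2+C\mu_t^2,\qquad E_t\Delta^2\le C(\mu_t^2G_t^2+\mu_t^4).$$
Combining these with (9) and (10), almost surely for all large $t$,
$$E_t\phi_{t+1}(s_{t+1})-\phi_t(s_t)\le-\tfrac12\mu_tG_t^2\phi_t'(s_t)+C\mu_t^{3/2}+\eta_t.$$
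As $V\ge0$, the process $\phi_t(s_t)$ is bounded below by the constant $-v^{1-\theta}/(1-\theta)$. The Robbins–Siegmund theorem therefore gives
$$\sum_t\mu_tG_t^2\phi_t'(s_t)<\infty\tag{11}$$
with probability one, for each of the finitely many $v$.

On a given sample path, take the $v$ for which (8) holds. For large $t$ we have $1/\phi_t'(s_t)\le|s_t|^\theta+\sqrt{\mu_t}\le CG_t+\sqrt{\mu_t}$. Treating the cases $G_t\le\sqrt{\mu_t}$ and $G_t>\sqrt{\mu_t}$ separately, we obtain
$$\mu_tG_t\le\mu_t^{3/2}+(C+1)\mu_tG_t^2\phi_t'(s_t).$$
This is summable by (11). Q.E.D.

## VI. COUNTEREXAMPLES

### A. Constant or Slowly Decreasing Step Size

**Theorem 3:** Suppose that $S_b>0$, that some $y_k\ne0$, and that $\mu_t\ge\varphi/\log t$ for some $\varphi>0$ and all large $t$. Then, for either algorithm and any $w(0)$, the probability that $w(t)$ has a finite limit is zero.

**Proof:** First, for every $w$ there is an $\omega$ with $H(w,\omega)\ne0$. Otherwise, setting the noise on $u$ to zero, we would have $(y_k-\tilde d^Tz)z=\alpha d$ for every $k$ and every value of the noise on $d$. The entries of $z$ are positive, so this is impossible for additive noise. For multiplicative noise it forces $d=0$, and then every $y_k=0$.

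Next let $O$ be a nonempty member of a countable base of open sets for $\omega$. Since $P(\omega\in O)>0$, there is $\gamma>0$ with $P(\omega\in O)^\gamma\ge2^{-1/2}$. For large $j$, cut the time interval $[2^j,2^{j+1})$ into $\lfloor2^j/\ell_j\rfloor$ disjoint blocks of length $\ell_j=\lfloor\gamma j\rfloor$. The steps in each block sum to at least $\varphi\gamma$.

The event that $\omega_t\in O$ throughout a given block has probability at least $2^{-j/2}$. These events are independent and their probabilities have infinite sum. By the Borel–Cantelli lemma, almost surely infinitely many of them occur, for every $O$ in the base.

Suppose that $w(t)\to w^*$ on such a path. By the first paragraph and continuity, there are a unit vector $e$, a number $\delta>0$ and a basic set $O$ such that $e^TH(w,\omega)\ge\delta$ for $w$ near $w^*$ and $\omega\in O$. Then $w(t)$ moves by at least $\delta\varphi\gamma$ across infinitely many blocks, a contradiction. Q.E.D.

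A constant step size refutes Theorems 1 and 2 of [1]. The steps $\mu_t=\varphi/\log(t+2)$ satisfy $\mu_t\to0$ and $\sum\mu_t=\infty$, so the limits in Theorems 3 and 4 of [1] need not exist either.

### B. MWN-WD With Square-Summable Step Size

**Theorem 4:** For every $\alpha>0$ and $S_b>0$, there are a data set for the network with $n=2$ and $m=1$, a compact set $K$ with nonempty interior, and a constant $C$ with the following property. If $w(0)\in K$ and $\sum\mu_t=\infty$, then MWN-WD satisfies
$$P(w(t)\text{ converges})\le C\sum_t\mu_t^2.$$

For $\mu_t=\varphi/(t+1)$, this bound is arbitrarily small when $\varphi$ is small.

**Proof:** Let $K$ be a compact set defined by finitely many smooth inequalities $\psi_i\le0$. Say that a continuous field $F$ *traps* $K$ if $F$ has no zero in $K$ and $\nabla\psi_i^TF<0$ on $K\cap\{\psi_i=0\}$ for each $i$. This property survives small uniform perturbations of $F$ and invertible affine changes of coordinates. We construct data for which $h$ traps a set.

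*Step 1: A rotating field in the plane.* Let $\xi$ have two independent $\mathcal N(1,S_b)$ entries, and put $\nu_j=E\xi_1^j$. For $p\in Q=[1/2,3/2]^2$ write $\tilde p=\xi\otimes p$. Let $\mathcal S$ be the closed linear span, in $C(Q,\mathbb R^2)$, of the fields
$$\Psi_x(p)=E[\sigma'(x^T\tilde p)]\,x,\qquad x\in\mathbb R^2.$$

As in [13], we differentiate in $x$. The derivatives are uniform limits of difference quotients, so they lie in $\mathcal S$. For $P(p)=p_1^ip_2^j$,
$$\partial_{x_1}^i\partial_{x_2}^j\Psi_x(p)\big|_{x=0}=\sigma^{(i+j)}(0)\,E[(\nabla P)(\tilde p)].$$
All odd Taylor coefficients of $\sigma(s)=\frac12+\frac12\tanh(s/2)$ are nonzero. So $\mathcal S$ contains $E[(\nabla P)(\tilde p)]$ for every odd polynomial $P$.

Taking $P=p_1^{2j+1}$ and $P=p_2^{2j+1}$ and using the Weierstrass theorem, we see that $\mathcal S$ contains every continuous field of the form $(q_1(p_1),q_2(p_2))$.

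Taking $P=p_2(\lambda p_1^2+\lambda'p_1^4)$, we see that it contains $(p_2\beta_1(p_1),\beta_2(p_1))$, where
$$\beta_1(s)=2\lambda s+4\lambda'\nu_3s^3,\qquad\beta_2(s)=\lambda\nu_2s^2+\lambda'\nu_4s^4.$$
Since $\nu_4-\nu_2\nu_3=2S_b\ne0$, we can choose $\lambda,\lambda'$ so that $\beta_1(1)=-1$ and $\beta_2'(1)=1$. This is where the multiplicative noise matters: for a gradient field these two numbers would be equal.

Write $p=(1+\delta r,1+\delta s)$ and define
$$T_\delta(p)=\big((p_2-1)\beta_1(p_1)+\delta(r-r^3),\ \ \beta_2(p_1)-\beta_2(1)+\delta(s-s^3)\big).$$
By the above, $T_\delta(p)+\alpha p$ belongs to $\mathcal S$. As $\delta\to0$, locally uniformly in $(r,s)$,
$$T_\delta/\delta\to Z=(-s+r-r^3,\ r+s-s^3).$$

Let $\rho^2=r^2+s^2$. The quantity $rZ_1+sZ_2=\rho^2-r^4-s^4$ is positive at $\rho^2=1/2$ and negative at $\rho^2=3$. On the annulus $1/2\le\rho^2\le3$,
$$rZ_2-sZ_1=\rho^2+rs(r^2-s^2)\ge\rho^2-\rho^4/4>0.$$
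So $Z$ traps this annulus. Fixing a small $\delta$ and then approximating in $\mathcal S$, we obtain an annulus $\mathcal A\subset Q$ that is trapped by a field
$$\sum_{k=1}^J\lambda_k\Psi_{x_k}(p)-\alpha p.\tag{12}$$

*Step 2: The data set.* For $\eta>0$ and $N>J$, take the $J$ samples $(x_k/\eta^2,\ N\eta^3\lambda_k)$ together with $N-J$ copies of $(0,\ \eta(\frac12+2\alpha))$. Use coordinates $(D,p,c)$, where $d=\eta D$ and $a=\eta^2p$.

Let $N\to\infty$ with $\eta$ fixed. By (1), the field $h$ in these coordinates converges locally uniformly to
$$\begin{aligned}h_D&=(\tfrac12+2\alpha)E[\sigma(\tilde c)]-D\big(\alpha+E[\sigma(\tilde c)^2]\big)+O(\eta^2),\\h_p&=D\sum_k\lambda_kE[\sigma'(x_k^T\tilde p+\tilde c)]\,x_k-\alpha p,\\h_c&=-\alpha c+O(\eta^2).\end{aligned}$$
The $O(\eta^2)$ terms are uniform on compact sets. Omit them for the moment. At $c=0$ we have $h_D=(\alpha+\frac14)(1-D)$, and at $(D,c)=(1,0)$ the component $h_p$ equals (12). So the field traps
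$$K=\{|D-1|\le\delta_1\}\times\mathcal A\times\{|c|\le\delta_2\}$$
if first $\delta_1$ and then $\delta_2$ is chosen small. Now fix $\eta$ small and then $N$ large. The true field $h$ then traps $K$.

*Step 3: The algorithm stays near $K$.* This is the usual argument that an attractor holds a stochastic approximation with positive probability; compare [14]. Return to the coordinates $w$. By compactness there is $\epsilon>0$ such that
$$h(v+e)\ne0,\qquad v+\mu h(v+e)\in K\tag{13}$$
whenever $v\in K$, $|e|\le\epsilon$ and $0<\mu\le\epsilon$. Indeed, near the face $\psi_i=0$ the step decreases $\psi_i$, and elsewhere it is too short to reach that face. We may assume that all $\mu_t\le\epsilon$, since otherwise the claim holds with $C=\epsilon^{-2}$.

Let $\tau$ be the first time that $|M(t)|>\epsilon$, and let $v(t)=w(t)-M(t)$. By (2),
$$v(t+1)=v(t)+\mu_th(v(t)+M(t)).$$
So (13) gives $v(t)\in K$ for $t\le\tau$. Before time $\tau$, the weights therefore lie within $\epsilon$ of $K$. It follows that $E|M(t\wedge\tau)|^2\le C\sum\mu_s^2$, and hence $P(\tau<\infty)\le C\epsilon^{-2}\sum\mu_s^2$.

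On $\{\tau=\infty\}$, the sums $\sum_{s<t}\mu_sh(w(s))=v(t)-v(0)$ are bounded. If $w(t)\to w^*$, then $h(w^*)\ne0$ by (13), and $\sum\mu_t=\infty$ makes these sums unbounded. So $w(t)$ does not converge on this event. Q.E.D.

## VII. DISCUSSIONS

### A. On the Step Size $\mu_t$

If $\sum\mu_t<\infty$, both algorithms converge with no further hypothesis, since Lemma 1 gives $E\sum|w(t+1)-w(t)|<\infty$. The limit then need not be a zero of $h$.

Theorem 2 covers steps proportional to $(t+1)^{-\gamma}$ for $2/3<\gamma\le1$. It also covers nonincreasing steps with $\sum\mu_t=\infty$ that satisfy the condition of [9], namely $\sum\mu_t^2\tau_t^r<\infty$ for some $r>1$, where $\tau_t=\sum_{s\le t}\mu_s$. Indeed,
$$\Big(\sum\mu_t^{3/2}\Big)^2\le\sum\mu_t^2\tau_t^r\cdot\sum\mu_t\tau_t^{-r}<\infty.$$
Our proof does use higher moments of the noise, which are available here. We have not determined whether (5) alone suffices for AWN-WD when $V$ has non-isolated stationary points.

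### B. On the Hypotheses and the Limit

Theorem 4 holds for every $\alpha>0$ and $S_b>0$. So no condition on these two positive numbers alone, together with (5), ensures convergence of MWN-WD for all data. Some dependence on the data, as in Theorem 1, is necessary.

Our limits are zeros of the exact mean update, whereas [1] works with a truncated expansion in the noise. We do not claim that they are local minima.

### C. Pure Weight Decay and MLPs With Sigmoid Output

Apart from its first paragraph, the proof of Theorem 3 uses only the continuity of $H$ and the independent sampling. Suppose two samples have the same input and different targets. For equal noise, their updates differ by $(y_k-y_{k'})g\ne0$, so the conclusion of that paragraph holds again. This is true without weight noise (take $\omega=k$), and also for the sigmoid-output rule [1, (108)]. Hence Corollary 1 and Theorem 5 of [1] fail as well.

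## VIII. CONCLUSION

The convergence theorems of [1] do not hold as stated. Under the classical conditions (5), weight decay does keep the weights bounded at every noise level. With additive noise the mean update is the gradient of an analytic function, and a slightly stronger step size condition gives convergence on every data set. With multiplicative noise the mean update can rotate, so convergence needs a further hypothesis, such as either of those in Theorem 1.
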